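# Limits on the Convergence Rate of Natural Rootfinding with Kernel Estimators

Claude

*Autonomous unpublished manuscript*

Keywords: natural rootfinding procedure, kernel regression, lower bounds, cluster point property, stochastic approximation

## ABSTRACT

The natural rootfinding procedure of Simon (1998) runs each simulation at a root of the current estimate of an unknown $F:B\to\Re^d$, $B\subset\Re^d$. Simon conjectured that it improves on the rate $n^{-2/(d+4)}$ that a kernel estimator attains from i.i.d. design points. We analyze the procedure with Nadaraya-Watson estimators, assuming unbiased Gaussian noise and a Lipschitz $F$ with a single regular root.

For even Lipschitz kernels that are smooth at the origin, every nonincreasing bandwidth $b_n\ge n^{-1/2}\log^2n$, and every way of choosing among roots, the root mean square (RMS) error of the first $n$ points is at least of order $b_n^{1/2}n^{-1/4}$. At the usual bandwidth this refutes the conjecture for $d=1,2$. For the Gaussian kernel at that bandwidth, the bound is the exact order of the typical error, so in that sense the conjecture holds for $d\ge3$.

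Smaller bandwidths create spurious roots. For the Gaussian kernel, when near-zeros of the kernel sum count as roots, the best RMS exponent that a nonincreasing bandwidth can guarantee for all root choices is exactly $(d+2)/(4d+4)$. With exact roots, $d=1$, Simon's least root rule and $b_n\propto n^{-\alpha}$, $0<\alpha<1/2$, the points almost surely fail to converge, and the RMS error is at least $n^{-5/12-o(1)}$.

## 1 Introduction

Let $F$ be an unknown function with root $x^*$, and suppose a simulation at $X_n$ returns a noisy value $Y_n$ of $F(X_n)$. A natural rootfinding procedure fits an estimator $H_n$ to the first $n$ simulations and takes $X_{n+1}$ to be a root of $H_n$. This point is both the next design point and the current estimate. We therefore measure performance by
$$R_n=\sum_{i\le n}|X_i-x^*|^2,$$
and call $(R_n/n)^{1/2}$ the RMS error.

Simon (1998) proved convergence, for any choice among the roots of $H_n$, when the estimators have his "cluster point property". He left the rate open. He noted that a kernel estimator built from i.i.d. points locates the root at rate $n^{-2/(d+4)}$, and conjectured that the natural design does strictly better because it concentrates near $x^*$.

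We show that concentration is itself an obstacle. When most of the data lie well within one bandwidth, a local average is nearly flat, so each observation moves its root a long way. A smaller bandwidth reduces this effect but uncovers spurious roots in the old data. Under the assumptions of section 2 we obtain the following results.

- At the usual bandwidth $n^{-1/(d+4)}$, the RMS error is at least of order $n^{-(d+6)/(4d+16)}$. For $d=1$ this is $n^{-7/20}$, which is worse than the i.i.d. rate $n^{-2/5}$. For $d=2$ there is no gain in order. For the Gaussian kernel we find the limiting empirical distribution of the errors on exactly this scale.
- For the Gaussian kernel with a small numerical tolerance, the best RMS error that holds for all root choices is $n^{-(d+2)/(4d+4)+o(1)}$. The lower bound covers all nonincreasing bandwidths, including data-driven ones.
- For $d=1$, the Gaussian kernel and bandwidths $n^{-\alpha}$ with $0<\alpha<1/2$, a polynomial gap from the rate $n^{-1/2}$ remains when the least exact root is used. In this example the cluster point property fails.

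The loss is due to the procedure. A well tuned Robbins-Monro scheme has $R_n$ of order $\log n$ (Lai and Robbins (1979)); see Yu, Banerjee and Ritov (2025) for recent efficient methods. Zeros of kernel estimators under designs that ignore the responses were studied by Müller (1985) and Härdle and Nixdorf (1987). Oron, Azriel and Hoff (2009) show that a related greedy design on finitely many doses can fail to converge.

The closest analysis we know concerns the K29 forecasting algorithm (Vovk, Takemura and Shafer (2005), Vovk (2007)), which plays a zero of a kernel-weighted sum of residuals. For a fixed positive definite kernel, a cross term vanishes at each step, so the sum has Hilbert norm $\mathcal O(\sqrt n)$. That identity is lost when the bandwidth changes. We work instead with the square of the kernel sum at the single point $x^*$. Ji and Gu (2026) similarly expand the square of a cumulative residual to prove a lower bound for calibration.

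Section 2 sets out the model. Section 3 proves the general lower bounds and the matching upper bounds. Section 4 treats the example with exact roots, and section 5 lists what remains open.

## 2 A Mathematical Framework for Kernel Based Rootfinding

Write $|\cdot|$ for the Euclidean norm and a prime for transpose. Let $\mathcal F_n$ contain the first $n$ simulations and the choice of $X_{n+1}$. We assume the following throughout.

(a) $B\subset\Re^d$ is compact and convex. The function $F:B\to\Re^d$ is Lipschitz and has a unique root $x^*$, interior to $B$. Also $F(x)=J(x-x^*)+\mathcal O(|x-x^*|^2)$ with $J$ nonsingular.

(b) $Y_n=F(X_n)+\xi_n$, where $\xi_n=\Gamma(X_n)\chi_n$. The matrix $\Gamma$ is continuous and nonsingular on $B$, and $\chi_n$ is standard Normal and independent of $\mathcal F_{n-1}$.

(c) The kernel $K\ge0$ is even, bounded, Lipschitz, and twice continuously differentiable near $0$, with $K(0)=1$.

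(d) The bandwidths $b_n>0$ are $\mathcal F_n$ measurable, nonincreasing, and bounded by a constant.

Condition (b) is the meta-model in Simon's Remark 1, with a fixed run length and no bias. Condition (c) covers the Gaussian, Epanechnikov and biweight kernels. Define
$$G_n(x)=\sum_{i\le n}K\Big(\frac{x-X_i}{b_n}\Big)Y_i,\qquad p_n(x)=\sum_{i\le n}K\Big(\frac{x-X_i}{b_n}\Big),\qquad H_n=G_n/p_n,$$
with the usual convention $0/0=0$. The roots of $H_n$ are then the zeros of $G_n$.

**Definition 1** *A "numerical root" at step $k$ is a point $x\in B$ with $|G_k(x)|\le k^{-10}$. A "root rule" is any nonanticipating rule that at step $k$ either assigns a numerical root to $X_{k+1}$ or guesses $X_{k+1}$. Guessing is allowed only if $G_k$ has no zero in $B$. The guesses, starting with $X_1$, are successive terms of an i.i.d. sequence, independent of the noise, whose density is bounded above and away from zero on $B$.*

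The *least root rule*, from Simon's Remark 2, takes the least zero of $G_k$ in dictionary order. The *least numerical root rule* takes the least numerical root. Each guesses when its set is empty.

Put $\Sigma=J^{-1}\Gamma(x^*)\Gamma(x^*)'(J^{-1})'$. In the proofs we take $x^*=0$ and replace $Y_n$ by $J^{-1}Y_n$, so that $J=I$. This changes the tolerance only by a constant factor. The positive constants $c,C$ may change from line to line.

**Lemma 1** *Let $\{\eta_i\}$ be adapted, with $E(e^{\lambda\eta_i}\mid\mathcal F_{i-1})\le e^{C\lambda^2}$ for all real $\lambda$. For each $n$ let $a_i(\theta)$, $i\le n$, be $\mathcal F_{i-1}$ measurable weights, a.s. bounded by $n^C$ for large $n$. Suppose $\theta$ takes at most $n^C$ values, or ranges over a set of fixed dimension and diameter at most $n^C$ on which the weights are $n^C$-Lipschitz. Then a.s., for all large $n$, all $\theta$ and all $j\le k\le n$,*
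$$\Big|\sum_{i=j}^ka_i(\theta)\eta_i\Big|\le C\Big(\log n\sum_{i=j}^ka_i(\theta)^2\Big)^{1/2}+n^{-10}.$$

**Proof:** The exponential supermartingale gives $\lambda\sum a_i\eta_i\le C\lambda^2\sum a_i^2+A\log n$ outside an event of probability $n^{-A}$. Take a union over $j,k$, a polynomially fine grid of $\theta$, and $\lambda=\pm2^l$ with $|l|\le C\log n$. For large $A$ the Borel-Cantelli lemma applies. Now optimize over $\lambda$. To leave the grid, use that $\max_{i\le n}|\eta_i|\le\log n$ for large $n$. □

We apply the lemma to the coordinates of $\xi_i$ and to $\min(|Y_i|^2,1)$ minus its conditional mean. That mean is at least $c$, by (b). We omit additive terms of size $\mathcal O(n^{-8})$. They come from Lemma 1, the tolerance and Gaussian tails, and affect none of the estimates.

## 3 Main Results

### 3.1 Lower Bounds for General Kernels and Bandwidths

Let $\tilde K(u,v)=K(u-v)-K(u)K(v)$. Then
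$$|\tilde K(u,v)|\le C|u||v|.\tag{3.1}$$
For small $u$ and $v$, this holds because $\tilde K$ is the mixed difference $K(u-v)-K(u)-K(-v)+K(0)$ minus $(1-K(u))(1-K(v))$. Otherwise use the Lipschitz bound $|\tilde K|\le C\min(|u|,|v|)$.

Put $S_k=G_k(0)$ and $K_k=K(X_{k+1}/b_k)$. At an assigned step,
$$K_kS_k=-\sum_{i\le k}\tilde K(X_{k+1}/b_k,X_i/b_k)Y_i.\tag{3.2}$$
At every step,
$$S_{k+1}=S_k+K_kY_{k+1}+\Delta_k,\qquad \Delta_k=\sum_{i\le k+1}\big(K(X_i/b_{k+1})-K(X_i/b_k)\big)Y_i.\tag{3.3}$$
If the errors are small, (3.2) forces $S_k$ to be small, while (3.3) makes it grow like a random walk. Our first theorem quantifies this conflict.

**Theorem 1** *Assume (a)-(d). There is a $c>0$ such that for every root rule, a.s.,*
$$R_n\ge c\,b_n\sqrt n$$
*for all large $n$ with $b_n\sqrt n\ge\log^2n$.*

**Proof:** Fix a small $\delta\in(0,1)$; the constants below do not depend on it. Let $b=b_n$. Suppose that $n$ is large, $b\sqrt n\ge\log^2n$, and $R_n\le Z\equiv\delta b\sqrt n$. Then $Z\ge\log n$.

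Consider the steps $n/2\le k<n$. By (3.1), (3.2), Lemma 1 and $|F(x)|\le C|x|$, every assigned step satisfies
$$|K_kS_k|\le C|X_{k+1}|Z/b^2.\tag{3.4}$$
In the same way $|\Delta_k|\le CZ(b_{k+1}^{-1}-b_k^{-1})$, so $\sum|\Delta_k|\le CZ/b$. The strong law for the guess sequence shows that at most $CZ$ steps are guesses.

Choose $a>0$ with $K\ge1/2$ on $|u|\le a$. Call step $k$ quiet if it is assigned and $|X_{k+1}|\le ab$. All but $CZ/b^2=o(n)$ steps are quiet. At a quiet step (3.4) gives $|S_k|\le C\delta\sqrt n$.

Let $j$ and $l$ be the first and last quiet steps, and let $S^*=\max_{j\le k\le l}|S_k|$. From (3.3),
$$|S_{k+1}|^2-|S_k|^2=K_k^2|Y_{k+1}|^2+2K_kS_k\cdot Y_{k+1}+2S_{k+1}\cdot\Delta_k-|\Delta_k|^2.$$
Sum this over $j\le k<m$, where $m\le l$. By (3.4) and Lemma 1, the second term contributes at most $Cb^{-2}(Z^2+Z^{3/2}\log^{1/2}n)\le CZ^2/b^2$ over the assigned steps. Over the guesses it contributes at most $CS^*Z$. The last two terms contribute at most $C(S^*Z/b+Z^2/b^2)$. Hence
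$$\Big||S_m|^2-\sum_{k=j}^{m-1}K_k^2|Y_{k+1}|^2\Big|\le C(\delta^2n+\delta S^*\sqrt n).\tag{3.5}$$

The sum in (3.5) is at most $Cn$, so $S^*\le C\sqrt n$. For $m=l$ the sum is at least $cn$, by Lemma 1 applied to the quiet steps, while $|S_l|^2\le C\delta^2n$. Thus $c\le C\delta$, which is false for small $\delta$. □

**Corollary 1.1** *If $b_n$ is of order $n^{-1/(d+4)}$, then for every root rule the RMS error is a.s. eventually at least $cn^{-(d+6)/(4d+16)}$.*

Theorem 1 suggests using a smaller bandwidth. The next result limits what this can achieve.

**Corollary 1.2** *Suppose that either*

*(i) $K$ has compact support and the least root rule is used, or*

*(ii) $K(u)=e^{-|u|^2/2}$ and the least numerical root rule is used.*

*Then every bandwidth sequence satisfying (d) has $R_n\ge n^{d/(2d+2)-o(1)}$ a.s.*

**Proof:** Let $m=\lfloor n/2\rfloor$. If $b_m\ge m^{-1/(2d+2)}$, apply Theorem 1 to $R_m$.

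Otherwise, fix $r>0$ and a ball $A\subset B$ on which the first coordinate is below $-2r$. If $|X_{k+1}|\ge r$ for all $m\le k<n$, then $R_n\ge r^2n/2$. If not, then at some such step $k$ the rule found no candidate in $A$. So every point of $A$ lies within $b_k\log k$ of an earlier design point, since any other point is a zero in case (i) and a numerical root in case (ii). This requires $c(b_k\log k)^{-d}$ design points of norm at least $r$, and $b_k\le m^{-1/(2d+2)}$. □

### 3.2 Exact Rates for the Gaussian Kernel

We now show that both bounds are attained. From here on,
$$K(u)=e^{-|u|^2/2},\qquad b_n=\beta n^{-\alpha},\qquad \beta>0,\qquad 0<\alpha<1/\max(2,d).\tag{3.6}$$
In this subsection the root rule is arbitrary.

The *block* $I_n$ consists of the steps $n/2\le k<n$. On it we write $b=b_n$, so that $b\le b_k\le2b$. The notation $A_1\lesssim A_2$ means that a.s. $A_1\le A_2\log^Cn$ for all large $n$. The exponent $\epsilon>0$ may be reduced from line to line. A block bound that is a nonnegative power of $n$ is preserved on summing over $I_n,I_{\lceil n/2\rceil},\ldots$.

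At step $k$ write $x=X_{k+1}$, $u=x/b_k$ and $u_i=X_i/b_k$. Let $\rho_k=b_k\log^2(k+e^{2/\alpha})$, which is decreasing. An assigned step is *near* if $|x|\le\rho_k$ and *far* otherwise. Far steps and guesses are *exceptional*. We will use
$$K(u)K(v)e^{u\cdot v}=K(u-v),\qquad \phi(t)\equiv t(1-e^{-t})\ge\frac{t^2}{1+|t|}.$$

**Lemma 2** *During $I_n$, a cube of side $b$ receives $\lesssim1$ guesses. If its distance from $0$ is $r>0$, it receives $\lesssim r^{-2}$ far points. Consequently $I_n$ has $\lesssim b^{-2}+b^{-d}\le n^{1-\epsilon}$ exceptional steps, and over these steps*
$$\sum|x|^2\lesssim b^{-d},\qquad\sum|x|^2\mathbf 1\{|x|\le2\rho_k\}\lesssim1,\qquad\sum K_k\lesssim1.$$

**Proof:** Points farther than $b\log n$ from $y$ have negligible weight in $G_k(y)$. Lemma 1 therefore gives, uniformly in $y\in B$,
$$|G_k(y)-p_k(y)F(y)|\le Cp_k(y)\,b\log n+C(p_k(y)\log n)^{1/2}.\tag{3.7}$$
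By (a), $|F(y)|\ge c|y|$. So a far step has $p_k(x)\le C|x|^{-2}\log n$. Each earlier point in the same cube adds at least $c$ to $p_k(x)$, which proves the bound for far points.

Suppose $b^{-d}\log^2n$ guesses have been made. By Chernoff's bound, $p_k\ge c\log^2n$ on a fixed small sphere about $0$. There (3.7) gives $y\cdot H_k(y)>0$, so $H_k$ has a root by Brouwer's theorem, and no further guess occurs in the block. Chernoff's bound also shows that each cube receives $\lesssim1$ of the first $b^{-d}\log^2n+1$ guesses. The remaining claims follow by summing over cubes. □

Next we show that the design concentrates well within one bandwidth. The proof adapts the "be the leader" comparison of Kalai and Vempala (2005), using a potential that is monotone in the bandwidth.

**Lemma 3** *There is an $\epsilon_0>0$ such that all but $\lesssim n^{1-\epsilon_0}$ steps of $I_n$ are near and satisfy $|u|\le k^{-\epsilon_0}$.*

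We call such steps *core* steps.

**Proof:** Define
$$W_k=\max_{|y|\le\rho_k}\ b_k^2\sum_{i\le k}\Big[1-\exp\Big(\frac{y\cdot X_i-|X_i|^2/2}{b_k^2}\Big)\Big].$$
Let $v$ minimize the convex function $\Lambda(v)=\sum_{i\le k+1}K(u_i)e^{v\cdot u_i}$ over $|v|\le\rho_k/b_k$. For every real $t$, the quantity $b^2(1-e^{t/b^2})$ is nondecreasing in $b$. Since $b_k$ and $\rho_k$ decrease,
$$W_{k+1}-W_k\le b_k^2\big(1-e^{v\cdot u-|u|^2/2}\big)\le b_k^2\min\{1,(u-v)\cdot u\}.\tag{3.8}$$

At a near step, optimality of $v$ gives $(u-v)\cdot(\nabla\Lambda(u)-\nabla\Lambda(v))\le(u-v)\cdot\nabla\Lambda(u)$. Multiplying by $K(u)$,
$$\sum_{i\le k+1}K(u-u_i)\,\phi\big((u-v)\cdot u_i\big)\le|u-v|\,\Big|\sum_{i\le k+1}K(u-u_i)u_i\Big|\lesssim nb+\frac{\sqrt n}{b}\lesssim n^{1-\theta},\tag{3.9}$$
where $\theta=\min(\alpha,\frac12-\alpha)$. The second inequality uses the root condition, the expansion $Y_i=X_i+\mathcal O(|X_i|^2)+\xi_i$, and Lemma 1.

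Let $\eta=n^{-\theta/(d+3)}$. Cover the near region by $\lesssim\eta^{-d}$ cubes of side $\eta b/\log^3n$. Suppose $(u-v)\cdot u>\eta$. Then each earlier point in the cube containing $x$ has $(u-v)\cdot u_i\ge\eta/2$, and so adds at least $c\eta^2$ to the left side of (3.9). The number of such steps in $I_n$ is therefore $\lesssim n^{1-\theta}\eta^{-d-2}=n\eta$.

By (3.8) and Lemma 2, $W$ increases by $\lesssim b^2n^{1-\epsilon}$ over the block. As $\alpha<1/2$, summing over blocks gives $W_n\lesssim b^2n^{1-\epsilon}$. Taking $y=0$ in the definition of $W_n$ yields $\sum_{i\le n}\min(|X_i|^2/b^2,1)\lesssim n^{1-\epsilon}$. The lemma follows with $\epsilon_0=\epsilon/3$. □

Call $X_i$ *counted* if $|X_i|\le2\rho_i$. Let $V_n$ be the sum of $X_iX_i'$ over the counted points with $i\le n$, and put
$$Q_n=\operatorname{tr}V_n,\qquad Z=Q_n+b\sqrt n,\qquad s_k=b_kS_k,\qquad\kappa_k(x,y)=b_k^2\tilde K(x/b_k,y/b_k).$$
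Define $P_k=\sum_{i\le k}\kappa_k(x,X_i)X_i$ at near steps, and $P_k=0$ at other steps.

At a near step the uncounted points have negligible weight. Thus (3.1), (3.2) and Lemma 1 give
$$|P_k|\lesssim|x|Z,\qquad|b_kK_ks_k+P_k|\lesssim|x|(bQ_n+Q_n^{1/2})\lesssim n^{-\epsilon}|x|Z.\tag{3.10}$$
Moreover, $\kappa_k(x,X_i)\,x\cdot X_i=b_k^4K(u-u_i)\phi(u\cdot u_i)\ge0$.

Partition the near region into $\lesssim1$ *cells* of diameter at most $b$, so that any two vectors in a cell make an angle of at most $\pi/3$. Let $q_k$ be the sum of the squared norms of the points placed in the cell of $x$ at earlier near steps of $I_n$. Keeping only those terms,
$$P_k\cdot x\gtrsim|x|^2q_k\ge0.\tag{3.11}$$

**Lemma 4** *We have $Q_n\lesssim b\sqrt n$ and $|s_n|\lesssim n^{-\epsilon}Z$. Furthermore,*
$$\Big|\sum_{k\in I_n}\big(P_kX_{k+1}'+X_{k+1}P_k'-b_k^2K_k^2Y_{k+1}Y_{k+1}'\big)\Big|\lesssim n^{-\epsilon}Z^2.\tag{3.12}$$

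**Proof:** By (3.3) and Lemma 1,
$$s_{k+1}=s_k+b_kK_kY_{k+1}+e_k,\qquad|e_k|\lesssim(|s_{k+1}|+Z)/n.\tag{3.13}$$
For $n/2\le j\le l\le n$ let $s^*=\max_{j\le k\le l}|s_k|$. Expanding the squares,
$$s_ls_l'-s_js_j'=\sum_{k=j}^{l-1}\big(b_k^2K_k^2Y_{k+1}Y_{k+1}'-P_kX_{k+1}'-X_{k+1}P_k'\big)+E.\tag{3.14}$$
The remainder $E$ has four sources.

- At near steps, replacing $b_kK_ks_kF(x)'$ by $-P_kx'$ costs $\lesssim n^{-\epsilon}Z^2$ in total, by (3.10).
- At near steps, the terms $b_kK_ks_k\xi_{k+1}'$ sum to $\lesssim Z^{3/2}$, by (3.10) and Lemma 1.
- At exceptional steps, the cross terms sum to $\lesssim bs^*$, by Lemma 2.
- The terms involving $e_k$ are $s_{k+1}e_k'+e_ks_{k+1}'-e_ke_k'$.

Together these give
$$|E|\lesssim n^{-\epsilon}(Z+s^*)^2+\frac{l-j}{n}\,s^*(Z+s^*).$$

First let $j$ be the last core step of $I_n$. Then $n-j\lesssim n^{1-\epsilon}$ by Lemma 3, and $|s_j|\lesssim n^{-\epsilon}Z$ by (3.10). Take traces in (3.14), drop the terms $-2P_k\cdot X_{k+1}\le0$, and maximize over $l$. With $s^*$ now taken over $j\le k\le n$, we get $(s^*)^2\lesssim n^{-\epsilon}(Z+s^*)^2$. Hence $|s_n|\lesssim n^{-\epsilon}Z$.

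This holds for every large $n$, and $Z$ increases with $n$. So $|s_k|\lesssim n^{-\epsilon}Z$ throughout the block, and (3.14) over the whole block gives (3.12).

Finally, let $q$ be the total of $|x|^2$ over the near steps of $I_n$ in one cell. Over these steps $\sum|x|^2q_k\ge(q^2-\rho_{\lceil n/2\rceil}^2\,q)/2$. By (3.11) and the trace of (3.12), $q\lesssim b\sqrt n+n^{-\epsilon}Z$. Adding the cells and using Lemma 2,
$$Q_n-Q_{\lceil n/2\rceil}\lesssim b\sqrt n+n^{-\epsilon}Q_n.$$
Along $n=2^m$, the coefficients of $Q_n$ on the right are summable and $b_n\sqrt n$ grows geometrically. It follows that $Q_n\lesssim b\sqrt n$. □

Let $\tau_n=\sum_{k\le n}b_k^2$ and $\gamma_n=b_n^2\tau_n^{-1/2}$. Then $\tau_n^{1/2}$, $n\gamma_n$ and $b_n\sqrt n$ all have the same order.

**Lemma 5** *Almost surely $\tau_n^{-1/2}V_n\to\Sigma^{1/2}$. At core steps, $S_k=-\gamma_k^{-1}(\Sigma^{1/2}x+o(|x|))$.*

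**Proof:** Fix $\epsilon_1$ for which (3.10) and the bound on $s_k$ both hold. At a near step with $|u|\ge n^{-\epsilon_1/2}$,
$$P_k\cdot x\lesssim b|s_k||x|+n^{-\epsilon_1}|x|^2Z\lesssim n^{-\epsilon_1/2}|x|^2Z.$$
So $q_k\lesssim n^{-\epsilon_1/2}Z$ by (3.11). Apply this at the last such step in each cell, and add the exceptional steps using Lemma 2. For some $\epsilon_2\in(0,1)$, the counted points with $|X_i|>i^{-\epsilon_2}b_i$ then contribute $\lesssim n^{-\epsilon_2}Z$ to $Q_n$.

The points with $i\le n^{1-\epsilon_2/2}$ contribute $\lesssim n^{-\epsilon}Z$, by Lemma 4. All other counted points have $|X_i|\le n^{-\epsilon_2/4}b$. With $\omega(y)=\min(|y|/b,1)$ we conclude that
$$\sum_{i\le n,\ X_i\text{ counted}}|X_i|^2\omega(X_i)\lesssim n^{-\epsilon}Z.\tag{3.15}$$

Taylor expansion and (3.1) give $|\kappa_k(x,y)-x\cdot y|\le C|x||y|(\omega(x)+\omega(y))$. So at near steps
$$|P_k-V_kx|\lesssim|x|Z\,(n^{-\epsilon}+\omega(x)).\tag{3.16}$$
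When $x$ is counted, $V_{k+1}^2-V_k^2=V_kxx'+xx'V_k+|x|^2xx'$. By (3.15), (3.16) and Lemma 2, the $P_k$ terms in (3.12) therefore sum to $V_n^2-V_{\lceil n/2\rceil}^2$, with an error $\lesssim n^{-\epsilon}Z^2$. Summing over blocks,
$$V_n^2=\sum_{k<n}b_k^2K_k^2Y_{k+1}Y_{k+1}'+o(\tau_n)=\tau_n\Sigma+o(\tau_n).$$
The last equality follows from the martingale strong law and Lemma 3. Taking square roots proves the first claim. The second then follows from (3.10) and (3.16). □

**Theorem 2** *Assume (a), (b) and (3.6). For every root rule, a.s.,*
$$R_n=(1+o(1))\frac{\beta\operatorname{tr}\Sigma^{1/2}}{\sqrt{1-2\alpha}}\,n^{1/2-\alpha}+\mathcal O(n^{\alpha d}\log^Cn).$$
*Moreover, a.s. the empirical distribution of $k^{(1+2\alpha)/4}(X_k-x^*)$, $k\le n$, converges weakly to the centered Normal distribution with covariance $\frac\beta2\sqrt{1-2\alpha}\ \Sigma^{1/2}$.*

**Proof:** The first claim follows from Lemma 5, since $R_n-Q_n\lesssim b^{-d}$ by Lemma 2. For the second we identify the limit through its generator, as in Lamberton and Pagès (2002).

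Put $M=\Sigma^{-1/2}$, $y_k=\gamma_k^{-1/2}X_{k+1}$ and $z_k=-\tau_k^{-1/4}Ms_k$. Lemma 5 gives $z_k=y_k+o(1+|y_k|)$ at core steps. It also gives $\sum|y_k|^2=\mathcal O(n)$ over the near steps $k<n$. By (3.13) and Lemma 4,
$$z_{k+1}=z_k-\gamma_k^{1/2}K_kMY_{k+1}+o(\gamma_k).$$
For $g(z)=e^{\mathrm i\,t\cdot z}$, Taylor's formula yields
$$\frac{g(z_{k+1})-g(z_k)}{\gamma_k}=-g(z_k)\Big[\mathrm i\,\gamma_k^{-1/2}K_k\,t'M\big(F(X_{k+1})+\xi_{k+1}\big)+\tfrac12K_k^2(t'MY_{k+1})^2\Big]+o(1).$$

Sum over $k<n$. Summation by parts shows that the left side is $\mathcal O(1/\gamma_n)=o(n)$. The terms linear in $\xi$ sum to $\lesssim(n/\gamma_n)^{1/2}$, which is also $o(n)$. By the martingale strong law, the last term in the bracket may be replaced by its conditional mean. Steps that are not core steps then contribute $o(n)$: use Cauchy-Schwarz for near steps and Lemma 2 for exceptional ones. We are left with
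$$\frac1n\sum_{k<n,\ k\text{ core}}\big(\mathrm i\,t'My_k+\tfrac12|t|^2\big)e^{\mathrm i\,t\cdot y_k}\to0,$$
a.s. for all rational $t$.

The empirical distributions of the core $y_k$ have bounded second moments. So they are tight, and the characteristic function $\psi$ of any limit satisfies $t'M\nabla\psi(t)+\frac12|t|^2\psi(t)=0$. Thus $\psi(t)\exp(t'\Sigma^{1/2}t/4)$ is constant along the curves $s\mapsto e^{-sM}t$. These curves tend to $0$, so the constant is $1$. The limit is therefore Normal with covariance $\Sigma^{1/2}/2$. Finally, $\gamma_n\sim\beta\sqrt{1-2\alpha}\,n^{-\alpha-1/2}$. □

**Corollary 2.1** *For the Gaussian kernel, the bandwidth $b_n=n^{-1/(2d+2)}$ gives RMS error $n^{-(d+2)/(4d+4)+o(1)}$ a.s. for every root rule. No bandwidth satisfying (d) achieves a larger exponent for every root rule.*

**Proof:** Combine Theorem 2 with Corollary 1.2(ii). □

**Remark 1** *The usual exponent $\alpha=1/(d+4)$ satisfies (3.6). The typical error in Theorem 2 is then of exact order $n^{-(d+6)/(4d+16)}$. This is smaller than $n^{-2/(d+4)}$ if and only if $d\ge3$.*

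## 4 An Example with Exact Roots

Corollary 1.2 relies on points far from all data being accepted as roots. We now show that spurious roots have a polynomial cost without that convention. Throughout this section $d=1$, (3.6) holds, and the least root rule is used. The denominator $p_n$ is positive everywhere, and every assigned point is a true root of $H_n$.

### 4.1 Failure of the Cluster Point Property

**Theorem 3** *For $d=1$, the Gaussian kernel, $b_n=\beta n^{-\alpha}$ with $0<\alpha<1/2$, and the least root rule, the sequence $\{X_n\}$ a.s. does not converge.*

**Proof:** For $i\le k$, the variable $G_k(X_i)$ has a nondegenerate Normal distribution given $\mathcal F_{k-1}$. Hence the design points are a.s. distinct.

By Theorem 2, the only possible limit is $0$, and infinitely many design points are negative. Each response takes either sign with conditional probability at least $c$. So a.s. there are $X_i,X_j<0$ with $Y_i<0<Y_j$.

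Suppose $X_n\to0$. Then these two points are isolated in the design, so $G_n(X_i)\to Y_i$ and $G_n(X_j)\to Y_j$. For all large $n$ there is a root between them. The least root is therefore at most $\max(X_i,X_j)<0$, a contradiction. □

Simon's Corollary 1.2 says that the cluster point property implies $X_n\to x^*$ a.s. when $F$ is continuous on a compact interval, takes both signs, and has a unique root. These estimators therefore lack the property.

### 4.2 The Cost of Spurious Roots

Fix a small $\delta>0$ and a large horizon $N$, and put $r=N^{-\delta}$. Here $\lesssim$ hides powers of $\log N$, and Lemma 1 is applied with $n=N$.

We first show that design points near $-r$ cannot pile up. A smaller bandwidth then resolves their noise into oscillations of both signs, and removing these takes many new points.

**Lemma 6** *Let $1/3\le\alpha<1/2$. Suppose $m<n\le N$ and*
$$b_n\le\min(r^{1/4}b_m,\ r^8).\tag{4.1}$$
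*Then each interval of length $b_n$ in $[-3r,-r/2]$ contains $\lesssim r^{-7/4}$ of $X_1,\ldots,X_m$, and $\lesssim r^{-2}$ of $X_1,\ldots,X_n$.*

**Proof:** Fix a block $I_l$ with $l\le N$, and let $b=b_l$. Fix $z$ in a grid of mesh $N^{-10}$ in $[-3r,-r/2]$. Call $X_i$, $i\le l$, relevant if $|X_i-z|\le b\log N$. Let $D\in\{r^{-7/4},r^{-1}\}$, and suppose that
$$\sum_{\text{relevant}}|X_i|+(\text{number of relevant points})^{1/2}\lesssim D.\tag{4.2}$$
We claim that $\lesssim D$ steps of $I_l$ land within $b/D$ of $z$. The argument is a discrete form of Tanaka's formula.

Write $T_k=G_k(z)$ and $w_k=K((z-X_{k+1})/b_k)$. Then $T_{k+1}=T_k+w_kY_{k+1}+\tilde\Delta_k$, where $\tilde\Delta_k$ accounts for the change of bandwidth. Lemma 1 and (4.2) give
$$|T_k|\lesssim D,\qquad\sum_{k\in I_l}|\tilde\Delta_k|\lesssim D,\qquad\sup_{|y-z|\le b/D}|G_k(y)-T_k|\le h,$$
where $h\ge1$ is a fixed power of $\log N$.

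Call an assigned step landing within $b/D$ of $z$ a visit. At a visit, $|T_k|\le h$. The convex function $\Phi(t)=(t^2+h^2)^{1/2}$ has $|\dot\Phi|\le1$, and $\ddot\Phi\ge c/h$ on $[-2h,2h]$. Therefore
$$\Phi(T_{k+1})-\Phi(T_k)\ge\dot\Phi(T_k)w_kY_{k+1}-|\tilde\Delta_k|+\frac ch\min(Y_{k+1}^2,1)\mathbf 1\{\text{visit}\}.$$
Sum over the block. By Lemma 1 and (4.2), the number of visits is $\lesssim D$. Guesses add $\lesssim1$, by Lemma 2. This proves the claim.

It remains to check (4.2). Let $k_0$ be the first index with $\rho_{k_0}<r/4$, so that $k_0\lesssim r^{-1/\alpha}$ and $b_{k_0}\gtrsim r$. Apply Cauchy-Schwarz separately to near and exceptional steps. Lemmas 2 and 4 and $\alpha\ge1/3$ give
$$\sum_{i\le k_0}|X_i|+k_0^{1/2}\lesssim k_0^{3/4-\alpha/2}+b_{k_0}^{-3/2}\lesssim r^{-7/4}.$$
Relevant points with $i>k_0$ lie in $[-4r,-r/4]$ and come from exceptional steps. By Lemma 2 there are $\lesssim r^{-2}$ of them. So (4.2) always holds with $D=r^{-7/4}$. In every block, then, an interval of length $r^2b$ receives $\lesssim r^{-7/4}$ points.

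Now suppose $b\le r^5$. Then $b\log N\le r^2b_{k_0}$, so the last bound shows that $\lesssim r^{-7/4}$ of the first $k_0$ points are relevant. There are thus $\lesssim r^{-2}$ relevant points in all, which proves the second assertion. It also gives (4.2) with $D=r^{-1}$. In such a block, an interval of length $r^{1/4}b$ receives $\lesssim r^{-3/4}r^{-1}$ points.

For the first assertion, sum over the blocks up to $m$. Use $b_n\le r^2b$ when $b>r^5$, and $b_n\le r^{1/4}b$ otherwise. □

**Theorem 4** *For $d=1$, the Gaussian kernel, $b_n=\beta n^{-\alpha}$ with $0<\alpha<1/2$, and the least root rule,*
$$R_n\ge n^{\max(1/2-\alpha,\ \alpha/2)-o(1)}\quad a.s.$$
*In particular, the RMS error is at least $n^{-5/12-o(1)}$.*

**Proof:** By Theorem 1 we may assume $\alpha\ge1/3$. Let $A=[-2r,-r]$, and let $\nu_m$ be the number of $X_1,\ldots,X_m$ in $A$. Suppose that $m<n\le N$ satisfy (4.1), that $n$ is a core step, and that $\nu_m\ge r^{-2}$. We show that
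$$\nu_n\gtrsim r^{-1/8}\nu_m.\tag{4.3}$$

Put $b=b_n$ and $g_k(y)=\sum_{i\le k}K((y-X_i)/b)Y_i$. Only points within $b\log N$ of $A$ matter below, and at these points $|F|\le Cr$. By Lemma 6, there are $\lesssim\nu_m$ of them up to time $m$, and $\lesssim\nu_n$ up to time $n$. Lemmas 1 and 6 also give $|g_k|\lesssim r\cdot r^{-7/4}+r^{-7/8}\lesssim r^{-7/8}$ on $A$, for $k\le m$.

Expanding the square,
$$\frac1b\int_Ag_m^2\ \ge\ c\sum_{i\le m,\ X_i\in A}Y_i^2+2\sum_{i\le m}a_iY_i,\qquad a_i=\frac1b\int_Ag_{i-1}(y)K\Big(\frac{y-X_i}b\Big)dy.$$
The $a_i$ are $\mathcal F_{i-1}$ measurable, and $|a_i|\lesssim r^{-7/8}$. By Lemma 1, the first sum is at least $c\nu_m$. The second has absolute value $\lesssim r^{-7/8}(r\nu_m+\nu_m^{1/2})\lesssim r^{1/8}\nu_m$. Dividing by $\sup_A|g_m|$, we obtain $b^{-1}\int_A|g_m|\gtrsim r^{7/8}\nu_m$.

On the other hand, Lemma 1 gives $b^{-1}|\int_Ag_m|\lesssim r\nu_m$. So the positive and negative parts of $g_m$ both have integral $\gtrsim b\,r^{7/8}\nu_m$ over $A$.

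Since $n$ is a core step, the least root of $G_n=g_n$ lies to the right of $A$. Thus $g_n$ has one sign on $A$. Let $A^*\subset A$ be the set where $g_m$ has the opposite sign. It is one of two $\mathcal F_m$ measurable sets, so Lemma 1 applies to the observations after time $m$. It gives
$$r^{7/8}\nu_m\lesssim\frac1b\Big|\int_{A^*}(g_n-g_m)\Big|\lesssim r\nu_n+\nu_n^{1/2}\lesssim r\nu_n.$$
This proves (4.3).

To start the recursion, choose $m_0$ with $\gamma_{m_0}^{1/2}\sim r$. Then $m_0$ is of order $r^{-4/(1+2\alpha)}$. The limit distribution in Theorem 2 shows that $\nu_{m_0}\ge cm_0\ge r^{-2}$.

Every large block contains a core step. We can therefore choose core steps $m_1<m_2<\cdots$ so that consecutive pairs satisfy (4.1) and $b_{m_j}$ is of order $r^{8+(j-1)/4}$. For large $N$, at least $4\alpha/\delta-32$ of them are below $N$. Applying (4.3) this fixed number of times,
$$R_N\ge r^2\nu_N\gtrsim N^{\alpha/2-4\delta}.$$
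Letting $\delta$ decrease to zero along a sequence proves the bound. The exponent $\max(1/2-\alpha,\alpha/2)$ is at least $1/6$, which gives the last assertion. □

## 5 Discussion

Simon's convergence theorems allow any choice among the roots of $H_n$. Corollary 2.1 identifies the best rate that a theorem of this generality can give for Gaussian kernel estimators when numerical roots are allowed. For $d=1$ it is $n^{-3/8}$, which is slower than both Robbins-Monro and the i.i.d. design. Two effects determine it. Fluctuations near $x^*$ add about $b_n\sqrt n$ to $R_n$, and spurious roots can add about $b_n^{-d}$.

The first effect is present for every root rule. The second depends on the rule, and we have not determined its size for exact roots. For $d=1$, the least root rule and $1/4<\alpha<1/2$, Theorems 2 and 4 place the growth exponent of $R_n$ between $\max(1/2-\alpha,\alpha/2)$ and $\alpha$. Closing this gap is an open problem. So is extending Theorem 4 to $\alpha\ge1/2$ or to $d\ge2$.

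Our results concern local averages whose kernel is smooth at the origin, with unbiased simulations. They do not cover Kriging or local linear estimators, which fit the slope of $F$ from the data.
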